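# Exact Equilibrium Asset Prices from Aggregate Demand and Utility Reports: A Tight Doubly Logarithmic Dependence on Conditioning

Claude

*Autonomous unpublished manuscript*

We study how many price announcements are needed to find the exact equilibrium of a capital asset pricing model with $K$ heterogeneous mean–variance investors, $J$ risky assets and interval constraints on holdings. Each round returns the exact aggregate excess demand and aggregate utility. Let $R$ be a known bound on the risk-adjusted covariance matrices, their inverses, the equilibrium prices, and the reciprocal slack of one unconstrained holder of each asset. We show that $\mathrm{poly}(J,K)\log\log R$ rounds suffice for arbitrary real data. Only rounds are counted, not the computation between them. The factor $\log\log R$ is necessary, even for two investors and two assets under a short-sale ban. Without the utility report, position limits can force $\Omega(\log R)$ rounds. Finally, under a ban, if expected payoffs are bounded by $R$ and no two investors agree on any of them, then $O(KJ^2\log(K+1))$ demand reports suffice.

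*Keywords*: Equilibrium pricing; short-sale constraints; oracle complexity; piecewise quadratic optimization; tâtonnement.

## 1. Introduction

When mean–variance investors can trade without restriction, aggregate demand is affine in prices and the market behaves like a single consensus investor (Lintner, 1969). Observing demand at $J+1$ price vectors then determines the equilibrium. Short-sale constraints remove this structure (Jarrow, 1980). Demand becomes piecewise affine, with possibly exponentially many pieces, and the piece containing the equilibrium can be very thin.

Tong *et al.* (2017) considered this model with general interval constraints on holdings. They showed that a normalized tâtonnement is a subgradient method for a convex dual function, and so converges in the limit. Each iteration requires every investor to solve a portfolio problem, and this step dominates their running times. In this paper, we ask how many such rounds are really needed, and we require the exact equilibrium.

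A round produces two aggregates: the excess demand and the total optimal utility. Let $R$ bound the conditioning of the market, in the sense of Assumption 2.1. We prove three results.

1. A deterministic algorithm finds the exact equilibrium in $O(K^3J^{11}+KJ^8\log\log R)$ rounds (Theorem 4.1). The data may be arbitrary real numbers, and kinks of the demand function may lie arbitrarily close to the equilibrium.
2. For every fixed $J,K\ge2$, any algorithm needs $\Omega(\log\log R)$ rounds. If only excess demand is observed, as in tâtonnement, markets with position limits require $\Omega(\log R)$ rounds (Theorem 5.1).
3. Under a pure short-sale ban with expected payoffs bounded by $R$, the dependence on $R$ disappears when investors disagree on every expected payoff. Aggregate demand then also reveals the individual beliefs, up to risk aversion and the regrouping of uncorrelated blocks of assets (Theorem 5.2).

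These are bounds on information. The main algorithm handles exponentially large sets between rounds and is not proposed as a practical method.

The standard approach to such problems is by cutting planes (Nemirovski and Yudin, 1983; Grötschel *et al.*, 1988). Its guarantees depend only mildly on $K$, but they grow with $\log(R/\varepsilon)$ for accuracy $\varepsilon$, and exact solutions are obtained by rounding when the data are rational. For other markets, exact equilibria have been computed from demand information by Bei *et al.* (2019), Paes Leme and Wong (2020) and Chen *et al.* (2025). Dadush *et al.* (2026) solve linear programs exactly in an oracle model, with bounds that depend on a condition measure. The strongly polynomial algorithms of Végh (2016) and Cui *et al.* (2026) treat structured quadratic programs whose data are given explicitly. We know of no earlier doubly logarithmic bound for exact minimization of convex piecewise quadratic functions from values and gradients. Theorem 4.1 covers a general class of such functions.

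The proof maintains a list of quadratics that may be pieces of the dual function. An observation that no listed quadratic explains lowers the dimension of the set of possible markets. A similar dimension count appears in system identification (Sontag, 2002). The main new step is to force such an observation quickly. If listed quadratics explain the observations around a level set, then that set can be located by guessing only a few *orders of magnitude*, each of which takes about $\log\log R$ bits. We search among the guesses with centerpoints (see Basu and Oertel, 2017). We approximate the level set one dimension at a time, in the spirit of Betke and Henk (1993).

Section 2 describes the model, Sec. 3 presents the algorithm, and Sec. 4 analyzes it. Section 5 gives the lower bounds and treats markets with disagreement. Section 6 concludes.

## 2. The Model

There are $K$ investors, $J$ risky assets with total supply $N\in\mathbb R^J$, and an unconstrained riskless asset, which we use as numeraire. Investor $k$ has expected payoffs $\mu^k$, a positive definite covariance matrix $\Sigma^k$ and risk aversion $\alpha^k>0$. Write $A^k=\alpha^k\Sigma^k$. The holding of asset $j$ must lie in a nonempty closed interval $\Omega_j^k$. A short-sale ban is the case $\Omega_j^k=[0,\infty)$.

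After eliminating the budget constraint, investor $k$ solves at prices $p\in\mathbb R^J$ the problem

$$V^k(p)=\max_{\phi\in\Omega_1^k\times\cdots\times\Omega_J^k}\ (\mu^k-p)\cdot\phi-\tfrac12\phi^{\intercal}A^k\phi .$$

Let $\phi^k(p)$ be the maximizer, and let $D(p)=\sum_k\phi^k(p)$.

**Definition 2.1.** A vector $p^*$ is an equilibrium price if $D(p^*)=N$.

Up to a constant, the total optimal utility is

$$f(p)=\sum_{k=1}^K V^k(p)+N\cdot p .$$

This is the dual function of Tong *et al.* (2017). It is convex and differentiable with $\nabla f=N-D$, so its minimizers are the equilibria.

**Definition 2.2.** In one *round*, an algorithm posts $p\in\mathbb R^J$ and receives the exact values of $f(p)$ and $\nabla f(p)$.

The algorithm knows only $J$, $K$ and a number $R\ge16$ with the following property.

**Assumption 2.1.** The eigenvalues of each $A^k$ lie in $[1/R,R]$. There is an equilibrium $p^*$ with $\|p^*\|\le R$. At $p^*$, each asset $j$ has a *marginal holder* $k$, whose position is at least $1/R$ away from the endpoints of $\Omega_j^k$.

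Under a ban, marginal holders exist whenever $N_j\ge K/R$ for all $j$. The next lemma collects all that the algorithm uses about the market.

**Lemma 2.1.** *Under Assumption 2.1, the following hold with $B=4KR^3$, $d\le5KJ^2$, $M=3^{JK}$ and $\Delta=JK+3$.*

**(F1)** *The function $f$ is convex, $\nabla f$ is $B$-Lipschitz, $\|p^*\|\le B$, and $f(p)-f(p^*)\ge\min(t,t^2)/B$, where $t=\|p-p^*\|$.*

**(F2)** *There are known functions $Q_s(\theta;p)=g_s(\theta;p)/\chi_s(\theta)$, $s=1,\dots,M$. Here $g_s$ and $\chi_s$ are polynomials of degree at most $\Delta$ in $\theta\in\mathbb R^d$, and $g_s$ has degree at most two in $p$.*

**(F3)** *There is an unknown $\theta^*$ such that, for every $p$, some $Q_s(\theta^*;\cdot)$ is defined, is convex, and has the same value and gradient as $f$ at $p$. If $\|\nabla f(p)\|<1/B$, its Hessian is at least $I/B$.*

**Proof.** By strong concavity, each $\phi^k$ is $R$-Lipschitz, so $\nabla f$ is $KR$-Lipschitz.

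Let $\|e\|\le1/R$. Start from the equilibrium allocation and add $e_j$ to the position of the marginal holder of each asset $j$. The new portfolios are feasible, and the first-order conditions of the marginal holders give

$$f(p)\ge f(p^*)-(p-p^*)\cdot e-\tfrac R2\|e\|^2 .$$

Take $e$ opposite to $p-p^*$, with length $\min(1,t)/R$. Then $f(p)-f(p^*)\ge\min(t,t^2)/(2R)$, which proves (F1). By convexity, we also have $\|\nabla f(p)\|\ge\min(1,t)/(2R)$.

Let $\theta$ list $N$, the $\mu^k$, the $A^k$ and the interval endpoints, with zero in place of an infinite endpoint. A pattern $s$ declares each position to be at its lower endpoint, at its upper endpoint, or free. Let $F_k$ be the free set of investor $k$. Define $Q_s$ like $f$, but fix the other positions and solve the unconstrained first-order conditions for the free ones. Cramer's rule gives (F2) with $\chi_s=\prod_k\det A^k_{F_kF_k}$.

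Given $p$, choose the pattern of the actual portfolios. Then $Q_s$ has the value and gradient of $f$ at $p$. Its Hessian is the sum of the matrices $(A^k_{F_kF_k})^{-1}$, padded with zeros. If $\|\nabla f(p)\|<1/B$, then $t<1/R^2$, so all marginal holders are still free. Hence the Hessian is at least $I/R$. □

In particular, the equilibrium is unique.

## 3. The Algorithm

We first describe four ingredients.

**Possible markets.** The algorithm keeps a finite family $\mathcal V$ of irreducible algebraic varieties in $\mathbb C^d$ whose union contains $\theta^*$. Consider the pairs $(V,s)$ with $V\in\mathcal V$ and $\chi_s$ not identically zero on $V$. Such a pair is *rigid* if the polynomial $Q_s(\theta;\cdot)$ is the same for all $\theta\in V$ with $\chi_s(\theta)\ne0$. Let $\mathcal Q$ be the list of real convex quadratics that arise from rigid pairs.

A price $p$ is *explained* if some $Q\in\mathcal Q$ has the value and gradient of $f$ at $p$ and, in case $\|\nabla f(p)\|<1/B$, also satisfies $\nabla^2Q\succeq I/B$. The unexplained prices form an open set. Once one has been posted, the Lipschitz bound gives an explicit neighborhood of it consisting of unexplained prices.

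For each nonrigid pair, choose two points of $V$ that give different polynomials $Q_s(\theta;\cdot)$. A price is *generic* if, for every nonrigid pair, these two polynomials differ at that price. Generic prices are dense.

**Searching a finite set.** Every finite nonempty $Y\subset\mathbb R^J$ has a *centerpoint* $x$ in its convex hull: each closed half-space containing $x$ contains at least $|Y|/(J+1)$ points of $Y$ (Rado, 1946). We use two searches. Each repeatedly posts a centerpoint $x$ of the remaining points, and ends within $1+(J+1)\ln|Y|$ rounds.

- **Search (a).** Discard all $y$ with $\nabla f(x)\cdot(y-x)\ge0$. The best posted point has value at most $\min_Yf$.
- **Search (b).** Let $S=\{f\le v\}$ meet $Y$, and let $\psi$ be linear. If $x\notin S$, discard points as in (a); none of them lies in $S$. If $x\in S$, discard all $y$ with $\psi(y)\le\psi(x)$. Some posted point of $S$ then has $\psi$-value at least $\max_{Y\cap S}\psi$.

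**Probing.** Put

$$H=5J\cdot10^J,\qquad \Lambda=2JH(|\mathcal Q|+1).$$

A probe takes a set $\Pi$, which is either $\mathbb R^J$ or a closed slab in an affine subspace, together with affine coordinates $\xi\in\mathbb R^\ell$ on its affine hull. Within a probe, norms and derivatives refer to $\xi$.

On each facet of $[-H,H]^\ell$, take a grid of $e^{O(J^2)}$ points that comes within distance $1/4$ of every point of the facet. Repeat the following operations until that grid is exhausted.

1. Take a centerpoint $x$ of the remaining grid points. Choose $x'$ with $\|x'-x\|\le1/4$ and
$$\|\nabla^2Q\|\le\Lambda\|\nabla Q(x')\|\quad\text{for all }Q\in\mathcal Q. \tag{1}$$
2. If $x'\notin\Pi$, let $a$ be the outer unit normal of the violated face of $\Pi$. Otherwise post $x'$, and let $a=\nabla f(x')/\|\nabla f(x')\|$.
3. Discard the grid points $y$ with $a\cdot y\ge a\cdot x$.

A point satisfying (1) exists. Projecting $\nabla Q$ on a top eigenvector of $\nabla^2Q$ shows that the points violating (1) for a given $Q$ lie in a slab of width $2/\Lambda$. Such a slab covers at most a fraction $4\ell/\Lambda$ of a ball of radius $1/4$, and $4\ell|\mathcal Q|<\Lambda$. The analysis will show that the gradient in operation 2 is nonzero. A probe makes at most $m$ repetitions in total, where $m=O(J^4)$ is fixed in advance.

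**Candidate prices.** Let $\mathcal W$ be a finite set of positive numbers, specified below. For each sequence $(Q_i,w_i)$ of at most $m$ pairs from $\mathcal Q\times\mathcal W$, choose

$$\hat p\in\arg\min_{p\in\Pi}\ \max_i\,\big(Q_i(p)-\Lambda^4w_i\big)$$

and set

$$E=\{p\in\Pi:\ Q_i(p)\le Q_i(\hat p)+\Lambda^{14}w_i\ \text{ for all }i\}. \tag{2}$$

For the empty sequence, set $E=\Pi$. Ignore a sequence if its minimum is not attained or if $E$ is unbounded. Otherwise, the usual packing argument gives a set $G\subset E$ with

$$E\subset G+\Lambda^{-17}(E-E),\qquad |G|\le(1+2\Lambda^{17})^J .$$

Let $Y(\Pi)$ be the union of these sets $G$. Constructing it takes no rounds.

**An algorithm for exact equilibrium pricing:**

Whenever a posted price clears the market, the algorithm stops. Whenever a price posted in Steps 1–4 is unexplained, it goes directly to Step 5. We call either event an *interruption*.

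**Step 0:** Set $\mathcal V=\{\mathbb C^d\}$.

**Step 1:** Form $\mathcal Q$. Apply search (a) to the set consisting of $0$ and the minimizers of those $Q\in\mathcal Q$ with $\nabla^2Q\succeq I/B$. Call the result $c_0$, and put $\delta=\|\nabla f(c_0)\|$. Let $\mathcal W$ consist of the integer powers of two within a factor $(2^JB)^{\omega}$ of $\delta$ or of $\delta^2$. Here $\omega$ is a sufficiently large absolute constant.

**Step 2:** Apply search (a) to $Y(\mathbb R^J)\cup\{c_0\}$, and call the result $c$. Put

$$v=f(c),\quad S=\{f\le v\},\quad z_J=c-\nabla f(c)/B,\quad h_0=2^{-J}\|\nabla f(c)\|/B .$$

**Step 3:** For $\ell=J,\dots,1$, let $L_\ell=z_\ell+\mathrm{span}(e_1,\dots,e_\ell)$, where the $e_i$ are the coordinate vectors. The *height* of $p\in L_\ell$ is $|e_\ell\cdot(p-z_\ell)|$. Let $\Pi_\ell(r)$ be the slab of points of $L_\ell$ with height at most $r$, and let

$$Y_\ell=\{z_\ell+h_0e_\ell\}\cup\bigcup_{r\in\mathcal W}Y(\Pi_\ell(r)).$$

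Using search (b) twice, find $y_\ell\in S\cap L_\ell$ whose height $h_\ell$ is at least that of every point of $Y_\ell\cap S$. Put $u_\ell=y_\ell-z_\ell$ and $z_{\ell-1}=(z_\ell+y_\ell)/2$. Let $r_\ell$ be the power of two in $[2h_\ell,4h_\ell)$.

**Step 4:** For $\ell=1,\dots,J$, probe $\Pi_\ell(r_\ell)$ in the coordinates

$$p=\frac1\ell\sum_{i=1}^{\ell}\Big(z_{i-1}+\frac{\xi_i}{2}u_i\Big). \tag{3}$$

Then probe $\mathbb R^J$ in the coordinates (3) with $\ell=J$.

**Step 5:** Post a generic unexplained price $p$ near the unexplained price just found. Replace $\mathcal V$ by the irreducible components of the sets

$$V\cap\{\theta:\ g_s(\theta;p)=f(p)\chi_s(\theta)\}, \tag{4}$$

over all nonrigid pairs $(V,s)$. Return to Step 1.

## 4. Convergence Analysis

We show that every pass through Steps 1–4 is interrupted, and that Step 5 occurs at most $d$ times. Only (F1)–(F3) are used.

Write $a\lesssim b$ if $a\le(2^JB)^{O(1)}b$, with an absolute exponent that does not depend on $\omega$. Write $a\approx b$ if $a\lesssim b\lesssim a$. The first lemma explains why few orders of magnitude have to be guessed.

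**Lemma 4.1.** *Until a pass is interrupted, the objects it constructs satisfy*

$$\operatorname{diam}S\lesssim\delta,\qquad v-f(z_\ell)\gtrsim\delta^2,\qquad z_\ell+h_0e_\ell\in S,\qquad r_\ell\approx\delta .$$

**Proof.** Suppose $f(p)\le f(0)$, and let $t=\|p-p^*\|$. Since $f(0)-f(p^*)\le B^3$, (F1) gives $t\le B^4$. Hence

$$t^2/B^5\le f(p)-f(p^*)\le Bt^2,\qquad t/B^5\le\|\nabla f(p)\|\le Bt . \tag{5}$$

The upper bounds in (5) hold for every $p$. Since $f(c)\le f(c_0)\le f(0)$, we obtain $\operatorname{diam}S\lesssim\delta$ and $\delta\le B^5$.

We claim that $\|\nabla f(c)\|\gtrsim\delta$. This is clear if $\|\nabla f(c)\|\ge1/B$. Otherwise $c$ is explained by a quadratic with Hessian at least $I/B$. The minimizer $q$ of that quadratic is within $B\|\nabla f(c)\|$ of $c$, so $\|q-p^*\|\lesssim\|\nabla f(c)\|$. Step 1 ensures $f(c_0)\le f(q)$, and (5) proves the claim.

The Lipschitz bound gives

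$$f(p)\le v+\tfrac B2\|p-z_J\|^2-\tfrac1{2B}\|\nabla f(c)\|^2 .$$

Thus $v-f(z_J)\gtrsim\delta^2$, and $S$ contains the ball of radius $2^Jh_0$ about $z_J$. Passing from $z_\ell$ to its midpoint with $y_\ell\in S$ loses at most a factor of two in both quantities. Therefore $z_\ell+h_0e_\ell\in S$ and $h_0\le h_\ell\le\operatorname{diam}S$. □

In particular, $r_\ell\in\mathcal W$. Also $u_\ell\in\mathrm{span}(e_1,\dots,e_\ell)$ has a nonzero $\ell$th coordinate, so (3) does define coordinates on $L_\ell$.

The next lemma is the key step. If a probe sees only explained prices, then the candidate set, which was built beforehand, already covers the probed part of $S$ finely.

**Lemma 4.2.** *Consider a probe of $\Pi$ in Step 4. Suppose that $C=S\cap\Pi$ satisfies*

$$[-1,1]^\ell\subset C\subset[-H+1,H-1]^\ell \tag{6}$$

*in the coordinates (3), and that the probe is not interrupted. Then, for every $p\in C$, the set $Y(\Pi)$ contains a point $\frac34p+\frac14p'$ with $p'\in(-1,1)^\ell$.*

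**Proof.** We work in the coordinates $\xi$. Every point $x'$ chosen by the probe lies outside $C$ and has norm at most $\Lambda$. If it is posted, then $f(x')>v$, so its gradient is nonzero. In both cases of operation 2, we have $a\cdot\xi\le a\cdot x'$ on $C$. Since $C$ contains the unit ball, $a\cdot x'\ge1$.

Each discarded grid point $y$ therefore has $a\cdot y\ge3/4$. So each point $\xi$ on the boundary of $[-H,H]^\ell$ has $a\cdot\xi\ge1/2$ for one of the vectors $a$. By scaling,

$$\max_a\ a\cdot\xi\ge\|\xi\|/\Lambda\quad\text{for all }\xi\in\mathbb R^\ell. \tag{7}$$

Let $x_i$ be the posted points, with unit vectors $a_i$, and let $Q_i$ explain $x_i$. Let $w_i$ be the power of two with $\|\nabla f(x_i)\|\le w_i<2\|\nabla f(x_i)\|$.

We check that $w_i\in\mathcal W$. Since $z_\ell\in C$, the distance from $x_i$ to $z_\ell$ is $2^{O(J)}$. Convexity and Lemma 4.1 then give $w_i\gtrsim v-f(z_\ell)\gtrsim\delta^2$. In the original coordinates, the vectors $u_1,\dots,u_\ell$ have length $\lesssim\delta$. So the posted price is within $\lesssim\delta$ of $p^*$, and the gradient there is $\lesssim\delta$. The chain rule gives $w_i\lesssim\delta^2$, as required.

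Convexity also gives $0<f(x_i)-v\le\Lambda w_i$, and (1) gives $\|\nabla^2Q_i\|\le\Lambda w_i$. Expanding $Q_i$ at $x_i$, we find for every $T\ge\Lambda$ that

$$\|\xi\|\le T\quad\Longrightarrow\quad|Q_i(\xi)-v|\le3\Lambda T^2w_i\ \text{ for all }i. \tag{8}$$

In the other direction, convexity of $Q_i$ gives

$$Q_i(\xi)\ge v+\|\nabla f(x_i)\|\,(a_i\cdot\xi-\Lambda).$$

The vectors $a$ that come from faces of $\Pi$ satisfy $a\cdot\xi\le\Lambda$ on $\Pi$. Hence (7) yields, for every $T\ge\Lambda$,

$$\xi\in\Pi\ \text{ and }\ Q_i(\xi)\le v+Tw_i\ \text{ for all }i\quad\Longrightarrow\quad\|\xi\|\le3\Lambda T. \tag{9}$$

Consider the set $E$ in (2) for the sequence $(Q_i,w_i)$. We claim that

$$C\subset E\subset\{\|\xi\|\le\Lambda^{16}\}. \tag{10}$$

For the empty sequence, this follows from (9). Otherwise, (8) shows that $\max_i(Q_i-\Lambda^4w_i)\le v$ at $\xi=0$. By (9), the minimizer $\hat p$ exists and has norm at most $\Lambda^6$. By (8), $|Q_i-v|\le3\Lambda^{13}w_i$ on $C\cup\{\hat p\}$. Since $\Lambda\ge100$, this gives $C\subset E$. It also gives $Q_i\le v+2\Lambda^{14}w_i$ on $E$, and (9) completes the proof of (10).

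By (10), $Y(\Pi)$ comes within distance $2/\Lambda<1/4$ of every point of $C$. Apply this to $\frac34p\in C$. □

**Lemma 4.3.** *Every pass through Steps 1–4 is interrupted.*

**Proof.** Suppose a pass is not interrupted. Let $\|\cdot\|_u$ be the maximum norm in the basis $u_1,\dots,u_J$. We prove by induction on $\ell$ that

$$\|p-z_\ell\|_u\le10^\ell\quad\text{for all }p\in S\cap L_\ell. \tag{11}$$

This is trivial for $L_0=\{z_0\}$. Assume it for $\ell-1$, and put $C=S\cap\Pi_\ell(r_\ell)$.

We first bound $C$. Write $p\in C$ as $z_{\ell-1}+\tau u_\ell+w$, with $w\in\mathrm{span}(e_1,\dots,e_{\ell-1})$. Since $r_\ell<4h_\ell$, we have $|\tau+\frac12|<4$. Both points $z_{\ell-1}\pm u_\ell/2$ lie in $S$. Joining $p$ to the one on the opposite side of $L_{\ell-1}$ shows that

$$z_{\ell-1}+\frac{w}{1+2|\tau|}\in S\cap L_{\ell-1}.$$

Since $1+2|\tau|\le10$, the induction hypothesis gives $\|w\|_u\le10^\ell$. So the bound in (11) holds on $C$.

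In the coordinates (3), the cube $[-1,1]^\ell$ is the average of the segments $[z_i,y_i]$, $i\le\ell$. These segments lie in $C$, so the cube does too. Moreover, each point of $C$ has $\|\xi\|_\infty\le4\ell\cdot10^\ell\le H-1$. Thus (6) holds.

Next we show that $C=S\cap L_\ell$. If not, convexity gives a point $p\in C$ of height $r_\ell\ge2h_\ell$. Points of the cube have height at most $h_\ell$. Lemma 4.2 then gives a point of $Y_\ell\cap S$ with height at least

$$\tfrac34\cdot2h_\ell-\tfrac14h_\ell>h_\ell .$$

This contradicts the choice of $y_\ell$, and (11) follows.

For $\ell=J$, we have shown that $S$ itself satisfies (6). Applying Lemma 4.2 to the last probe, we find a point of $Y(\mathbb R^J)$ in the interior of $S$. Since $f$ is convex and $v>f(p^*)$, this point has value less than $v$. This contradicts Step 2. □

**Theorem 4.1.** *Let $f$ satisfy (F1)–(F3), with $d\ge1$, $M,\Delta\ge2$ and $B\ge16$. The algorithm posts the exact minimizer of $f$ within*

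$$O\big(dJ^6\,[\,d\log(M\Delta)+\log J+\log\log B\,]\big)$$

*rounds. In particular, under Assumption 2.1, it finds the exact equilibrium price within*

$$O(K^3J^{11}+KJ^8\log\log R)$$

*rounds of aggregate demand and utility reports.*

**Proof.** We first check that Step 5 retains $\theta^*$. Suppose $\theta^*\in V\in\mathcal V$, and let $s$ be given by (F3) at the posted price $p$. If $(V,s)$ were rigid, then $p$ would be explained. So the pair is nonrigid, and $\theta^*$ lies in the corresponding set (4).

Since $p$ is generic, the equation in (4) does not hold identically on $V$. We use the Bézout inequality (Heintz, 1983). If a polynomial of degree at most $\Delta$ does not vanish identically on an irreducible variety $V$, then the components of its zero set in $V$ have dimension $\dim V-1$, and their degrees sum to at most $\Delta\deg V$.

After $n$ executions of Step 5, the members of $\mathcal V$ therefore have dimension $d-n$ and total degree at most $(M\Delta)^n$. If $n=d$, they are points. Every pair is then rigid and every price is explained, so Lemma 4.3 forces the next pass to post $p^*$. Thus there are at most $d+1$ passes, and $|\mathcal Q|\le M(M\Delta)^d$ throughout.

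We have $|\mathcal W|=O(J+\log B)$ and $m=O(J^4)$. Every searched set $Y$ therefore satisfies

$$\log|Y|=O\big(J^4[\log(|\mathcal Q|+2)+\log J+\log\log B]\big).$$

A pass makes at most $2J+2$ searches, each of at most $1+(J+1)\ln|Y|$ rounds. It also makes at most $J+1$ probes, each of at most $m$ rounds. This proves the first bound, and Lemma 2.1 gives the second. □

## 5. Examples and Comparison Results

### 5.1. *Lower bounds*

**Theorem 5.1.** *Consider algorithms, possibly randomized, that output the exact equilibrium with probability at least $1/2$ on every market satisfying Assumption 2.1.*

*(i) For fixed $J,K\ge2$, such an algorithm needs $\log_3\log_3R-O(1)$ rounds in the worst case. This holds even under a pure short-sale ban with common, known expected payoffs.*

*(ii) If only excess demand is reported, it needs $\log_3R-O(1)$ rounds, even for $J=K=1$ and $\Omega_1^1=[0,1]$.*

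**Proof.** Each example below gives $T$ markets with distinct equilibria, such that any posted price produces at most three different reports across these markets. A deterministic algorithm using $n$ rounds is then correct on at most $3^n$ of them. Averaging over the random choices gives $3^n\ge T/2$.

**Example 1.** Let $J=K=2$, ban short sales, and put $\mu^1=\mu^2=(2,2)$ and $q=(2,2)-p$. Consider an investor with

$$A^{-1}=b\begin{pmatrix}1/\beta&-1\\-1&\gamma\end{pmatrix},\qquad b>0,\quad0<\beta<\gamma .$$

For $q>0$, let $r=q_1/q_2$. The first-order conditions give

$$\phi=\begin{cases}b\,\big(0,\ (\gamma-\beta)q_2\big),&r\le\beta,\\ b\,\big(q_1/\beta-q_2,\ \gamma q_2-q_1\big),&\beta\le r\le\gamma,\\ b\,\big((1/\beta-1/\gamma)q_1,\ 0\big),&r\ge\gamma.\end{cases}$$

Associate with this investor the measure of density $b$ on $[\beta,\gamma]$. If $\nu$ is the sum of the investors' measures, then

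$$D(p)=\Big(q_1\int_{t<r}t^{-2}\,d\nu(t),\ \ q_2\,\nu\{t>r\}\Big). \tag{12}$$

For $i=2,\dots,T+1$, put $\tau=2^{3^{-i}}$, and give the two investors in market $i$ the parameters

$$(\beta,\gamma,b)=(\tau^3,\,2,\,1)\qquad\text{and}\qquad(\beta,\gamma,b)=\Big(\tau,\ \tau^2,\ \frac{\tau^3-1}{\tau^2-\tau}\Big).$$

The second measure has the same mass, and the same integral of $t^{-2}$, as Lebesgue measure on $[1,\tau^3]$. So, for $r\ge\tau^3$, demand is given by (12) with $\nu$ replaced by Lebesgue measure on $[1,2]$. For $r\le\tau$, demand is $(0,q_2)$. Neither expression depends on $i$. If some $q_j\le0$, asset $j$ is not held, because the covariances are positive. Demand is then $((q_1)_+/2,(q_2)_+)$ in every market.

The windows $(\tau,\tau^3)$ of different markets are disjoint. Hence each price produces at most three different demands. Under a ban, $f(p)=\frac12q\cdot D(p)+N\cdot p$, so the utility report adds no information.

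Take $N=(3^{-T-1},1)$. The ratio $D_1/D_2$ is zero at $r=\tau$, and is at least $\tau^3-1>3^{-T-1}$ at $r=\tau^3$. By continuity and scaling of $q$, each market has an equilibrium inside its own window. There $q_2\le1/(2-2^{1/3})$ and $q_1\le2^{1/3}q_2$, so $p^*\in(0,2)^2$.

Each $A^{-1}$ has trace at most $12$ and determinant at least $3^{-T-1}\ln2$. Some investor holds at least half of each asset. Thus Assumption 2.1 holds whenever $R\ge3^{T+4}$, which proves (i) for $J=K=2$.

For larger $J$ and $K$, replace the first investor by $K-1$ copies with matrix $(K-1)A^1$. Then add uncorrelated assets that are the same in all markets. This changes the required $R$ by a factor depending only on $J$ and $K$.

**Example 2.** Let $J=K=1$, $\Omega_1^1=[0,1]$, $A^1=1/R$ and $N=1/2$. In market $i=1,\dots,\lfloor R\rfloor$, put $\mu^1=i/R$. Demand is one for $p\le(i-1)/R$ and zero for $p\ge i/R$, and the equilibrium is the midpoint of these two prices. Assumption 2.1 holds, and each price produces at most three different demands. This proves (ii). □

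By Theorems 4.1 and 5.1, the optimal number of rounds is $\Theta(\log\log R)$ for every fixed $J,K\ge2$.

### 5.2. *Markets with disagreement*

The investors in Example 1 agree on expected payoffs. We now show that some agreement is essential to such an example.

**Theorem 5.2.** *Suppose that short sales are banned, the eigenvalues of each $A^k$ lie in $[1/R,R]$, and $|\mu_j^k|\le R$, with $R$ known. Suppose that $\mu_j^1,\dots,\mu_j^K$ are distinct for every $j$. Then $O(KJ^2\log(K+1))$ excess demand reports determine the whole excess demand function, and hence all equilibria.*

*If, in addition, no $A^k$ becomes block diagonal after reordering the assets, these reports determine the pairs $(\mu^k,A^k)$ up to the order of the investors.*

We need a version of the polygon probing argument of Cole and Yap (1987).

**Lemma 5.1.** *Let $g(t)=\sum_{k=1}^Kw_k(b_k-t)_+$, with all $w_k>0$. Then $3K+2$ evaluations in $[a-1,\infty)$ find all breakpoints above $a$, together with their total weights.*

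**Proof.** Evaluate $g$ at $a-1$ and $a$. Let $\bar g$ be $g$ minus the terms found so far, and stop if $\bar g(a)=0$. Otherwise take the two largest evaluated points $t_1<t_2$ at which $\bar g>0$, and evaluate at the zero $z$ of their secant.

By convexity, $z$ is at most the largest breakpoint of $\bar g$. If $\bar g(z)=0$, then $z$ is that breakpoint and $\bar g$ is affine on $[t_1,z]$, so its slope gives the weight. This happens at most $K$ times.

If $\bar g(z)>0$, consider the interval between consecutive breakpoints that contains $z$, taken open on the right. It cannot already contain two evaluated points. If it did, it would contain $t_1$ and $t_2$, and then $\bar g(z)=0$. There are at most $K$ such intervals, so this case occurs at most $2K$ times. □

**Proof of Theorem 5.2.** Given prices for some of the assets, the bounds on the data give finite prices at which nobody buys the others. We can therefore open any subset of the markets. Closing all of them reveals $N$. Opening only asset $j$ gives

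$$D_j=\sum_k(\mu_j^k-p_j)_+/A_{jj}^k,$$

so Lemma 5.1 finds all pairs $(\mu_j^k,A_{jj}^k)$.

Now open two assets $i$ and $j$. For one investor, let $s_i=\sqrt{A_{ii}}$ and $s_j=\sqrt{A_{jj}}$, and put

$$\rho=\frac{A_{ij}}{s_is_j},\qquad x=\frac{\mu_i-p_i}{s_i},\qquad y=\frac{\mu_j-p_j}{s_j},\qquad \eta=\frac{(y-\rho x)_+}{s_j(1-\rho^2)} .$$

The first-order conditions give

$$\phi_j=\begin{cases}\eta,&y\ge\rho x\text{ and }x\ge\rho y,\\ y/s_j,&y\ge0\text{ and }x\le\rho y,\\ 0,&\text{otherwise.}\end{cases} \tag{13}$$

*We first determine $\Gamma=\sum_{k:\rho^k<0}\eta^k$ on the whole plane.* Suppose $p_i\le-R-R(2R+2)$ and $p_j\ge-R-2$. Every investor then has $x\ge y_+$, so $D_j=\sum_k\eta^k$. The kink of $\eta$ lies on the line

$$p_j=\mu_j-\rho\,(s_j/s_i)(\mu_i-p_i).$$

Apply Lemma 5.1 in $p_j$, with $a=-R-1$, at two such values of $p_i$. Consider all lines joining a breakpoint of the first sweep to a breakpoint of the second. Make a third sweep at a lower value of $p_i$ at which no two of these lines meet. (Edelsbrunner and Skiena (1988) use three projections in a similar way.)

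Any kink line seen in the third sweep was seen in the first two. Indeed, lines with $\rho\le0$ are always seen, and lines with $\rho>0$ fall as $p_i$ decreases. The third sweep therefore identifies every kink line of negative slope, with its total weight. This determines $\Gamma$.

*We next treat the investors in decreasing order of $\mu_j^k$.* For the current investor, set $p_j=\mu_j-\varepsilon$, with $\varepsilon>0$ so small that all later investors have $y<0$. By (13), later investors contribute zero to

$$D_j-\Gamma=\sum_k\big(\phi_j^k-\mathbf 1_{\{\rho^k<0\}}\eta^k\big).$$

The contributions of earlier investors are known by induction. So we can observe $\zeta=s_j(\phi_j-\mathbf 1_{\{\rho<0\}}\eta)$ for the current investor, for whom $y>0$ is known. Formula (13) gives three cases.

- If $\rho=0$, then $\zeta=y$.
- If $\rho>0$, then $\zeta=y$ for $x\le0$, and $\zeta<y$ for $x\ge y$. At $x=y$, we have $\zeta=y/(1+\rho)$.
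- If $\rho<0$, then $\zeta=y$ for $x\le-y/|\rho|$, and $\zeta=0$ for $x\ge0$. At $x=-y$, we have $\zeta=|\rho|y/(1+|\rho|)$.

Choose $\gamma>0$ less than half of every gap between the numbers $\mu_i^k$, and use the test prices $p_i=\mu_i^k-\gamma$, $k=1,\dots,K$. Take $\varepsilon\le\gamma/R$, and also at most $\gamma$ times the absolute slope of every kink line of $\Gamma$. At each test price, we then have $|x|\ge y$, and also $|\rho x|\ge y$ if $\rho<0$. Hence $\zeta<y$ holds exactly when $\rho\ne0$ and $p_i<\mu_i$.

Binary search over the test prices either shows that $\rho=0$ or finds this investor's $\mu_i$, and with it $s_i$. In the latter case, two further rounds, at $x=\pm y$, give $\rho$. Each pair of assets thus takes $O(K\log(K+1))$ rounds.

Finally, form a graph on the $JK$ labels $(j,\mu_j^k)$, with an edge for each nonzero covariance found. Its components are the irreducible diagonal blocks of the matrices $A^k$, and all their entries and expected payoffs are known. Each portfolio problem separates over these blocks, which proves both assertions. □

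## 6. Conclusion

For markets of any fixed size $J,K\ge2$ satisfying Assumption 2.1, finding the exact equilibrium takes $\Theta(\log\log R)$ rounds of aggregate demand and utility reports. The upper bound is polynomial in $J$ and $K$. Under position limits, the utility report is essential: this one number, which tâtonnement ignores, reduces the dependence on $R$ exponentially. Under a ban with bounded and distinct expected payoffs, demand alone suffices, and the number of rounds does not depend on $R$.

Three questions remain open. We have not determined the best dependence on $J$ and $K$. We do not know whether the bound of Theorem 4.1 can be attained with polynomial computation between rounds. Nor do we know whether demand alone attains it under a pure ban when some expected payoffs coincide.
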